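# Optimal Precision of Hierarchical Control for Input-Constrained Square Linear Systems, up to Order-Independent Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation functions certify a precision for control refinement, but do not show how far it is from the best possible one. This paper characterizes the best precision, over all causal interfaces, for every square invertible continuous-time linear system that starts at rest and has its input in a ball. The abstraction must satisfy a two-sided smoothness condition, which holds for an integrator whose input is limited in magnitude, rate and jump size. The answer is given by two explicit quantities, a Bode-type integral and the peak gain of a band-limited inverse. It holds up to an arbitrarily small relative margin on the input bound and a constant factor in the precision. The factor depends on the margin, the number of inputs and two parameters of the abstraction, but not on the order, poles or zeros of the concrete system. The interface is nonlinear, and its existence is proved by the method that recently settled the Komlós conjecture. Case studies give closed formulas and show that linear time-invariant interfaces can lose a factor logarithmic in the order.

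## 1. Introduction

In hierarchical control, a controller is designed for a simple abstract system $\hat\Sigma$, and an interface converts its decisions into inputs of a concrete system $\Sigma$. The two outputs must stay within a distance $\varepsilon$, the precision, and every specification has to be tightened by this amount. When the concrete input is bounded, a designer therefore needs to know which precisions are achievable.

The standard tool is a simulation function with an associated interface (Girard and Pappas, 2009). Geometric conditions are available for unconstrained linear systems (Rungger and Zamani, 2015). Constructions also exist for constrained linear systems (Stamouli et al., 2025) and for nonlinear systems (Niu et al., 2026). Building on Zhong et al. (2024), Huang et al. (2026) introduced the general approximate alternating simulation (gAAS) relation in continuous time. They showed that limits on the magnitude, rate and jumps of the abstract input can make refinement possible under input constraints. For constrained systems, these conditions are only sufficient.

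The optimal precision is the value of a game with peak constraints. Such games can be solved numerically by reachability or invariant-set methods (Shamma, 1996; Herbert et al., 2017), at a cost that grows rapidly with the order. Linear controllers need not be optimal in them (Stoorvogel, 1995), and replacing peak gains by energy gains can lose a factor proportional to the order (Boyd and Doyle, 1987). Yet high order is the usual reason for using an abstraction.

This paper treats square invertible linear systems that start at rest and satisfy $\|u(t)\|\le b$, together with abstractions that satisfy Assumption 2.2. It makes three contributions.

(i) The optimal precision $\varepsilon^*(b)$ is characterized. For an explicit time scale $\theta^*(b)$ and a function $\varphi$ that describes the abstraction, Theorem 4.4 gives
$$\varphi\big(\theta^*((1+\eta)b)\big)\le c\,\varepsilon^*(b),\qquad \varepsilon^*((1+\eta)b)\le c\,\varphi\big(\theta^*(b)\big).$$
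The margin $\eta\in(0,1]$ is arbitrary, and $c$ depends on the concrete system only through its number of inputs. Unstable poles, nonminimum-phase zeros and zeros on the imaginary axis are allowed.

(ii) With the same margin and constant, the optimal precision is shown to equal the precision achievable with full knowledge of the future plus one explicit frequency-domain term.

(iii) Linear time-invariant interfaces are shown to be unable to achieve such a bound.

The frequency-domain term has a known counterpart for quadratic costs. Qiu and Davison (1993) and Chen et al. (2003) expressed the least energy cost of tracking a step by a sum over zeros and, in the latter work, a logarithmic integral. Here an expression of that shape governs hard constraints, all abstract trajectories and all nonlinear interfaces. To pass from energy to peak bounds, we adapt the proof of the Komlós conjecture by Guo et al. (2026) to a forecasting game.

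Section 2 formulates the problem. Section 3 defines the two quantities and proves the necessary conditions. Section 4 constructs the interface and proves the main theorem. Section 5 contains case studies, and Section 6 concludes.

## 2. Preliminary and problem formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for $L_p$ and $\ell_p$ norms. Signals are defined on $\mathbb R$, and $*$ denotes convolution. The Laplace transform of $f$ is $\tilde f(s)$, and its Fourier transform is $\tilde f(i\omega)$. The Sobolev space of $L_2$ functions with $L_2$ derivatives is $W^{1,2}$. Hardy spaces $\mathcal H^p$ refer to the right half-plane, and $\log^+=\max\{\log,0\}$.

A *constant* is a positive number that depends only on the parameters $m,k,\kappa,\eta$ introduced below. We write $X\lesssim Y$ if $X\le cY$ for a constant $c$, and $X\asymp Y$ if also $Y\lesssim X$.

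### 2.2 Preliminary

The concrete system is
$$\Sigma:\quad \dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=0,$$
with $x(t)\in\mathbb R^n$ and $u(t),y(t)\in\mathbb R^m$. All three signals vanish for $t<0$. We assume that $G(s)=C(sI-A)^{-1}B$ has a rational inverse $H=G^{-1}$. The *zeros* of $\Sigma$ are the poles of $H$, each counted according to its order as a pole. If $u$ and $y$ vanish for $t<0$ and grow at most polynomially, then $y$ is the response to $u$ exactly when $\tilde u=H\tilde y$ on $\operatorname{Re}s>0$.

The abstract system enters through the set $\mathcal Y$ of its admissible outputs $\hat y:\mathbb R\to\mathbb R^m$. These are continuous and vanish for $t\le0$.

**Definition 2.1.** A *refinement* with bound $b$ and precision $\varepsilon$ assigns to each $\hat y\in\mathcal Y$ a measurable input $u$ such that $\|u\|_\infty\le b$ and $\|y-\hat y\|_\infty\le\varepsilon$. It is an *interface* if it is causal: abstract outputs that agree up to time $t$ receive inputs that agree almost everywhere up to time $t$. For $b>0$, the infimal precision of refinements is $\varepsilon_o(b)$, and that of interfaces is $\varepsilon^*(b)$.

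Thus $\varepsilon_o\le\varepsilon^*$. When the past of $\hat y$ determines the past of the abstract state $\hat x$ and input $\hat u$, every well-posed static or dynamic feedback of $(x,\hat x,\hat u)$ is causal in this sense.

**Assumption 2.2.** There are an integer $k\ge1$, a number $\kappa\ge1$, and a nondecreasing $\varphi:(0,\infty)\to(0,\infty)$ with $\varphi(0^+)=0$ and $\varphi(\theta)/\theta^k$ nonincreasing, such that for every $\theta>0$:

- **(A1)** $\mathcal Y$ contains every smooth $r$ that vanishes for $t\le0$ and satisfies $\theta^j\|r^{(j)}\|_\infty\le\varphi(\theta)$ for $0\le j\le k$;
- **(A2)** every $\hat y\in\mathcal Y$ can be written as $g+h$ with $\theta^k\|g^{(k)}\|_\infty+\|h\|_\infty\le\kappa\varphi(\theta)$.

Informally, $\varphi(\theta)$ is the error made in predicting $\hat y$ a time $\theta$ ahead. The function $\varphi$ is continuous, and we extend it to $[0,\infty]$ by its limits. Applying (A2) to the $k$-th backward difference with step $t$ gives
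$$\|\hat y(t)\|\le2^k\kappa\,\varphi(t),\qquad t>0. \tag{2.1}$$
In particular, abstract outputs grow at most polynomially.

We use three classical facts.

- **(F1)** If $0\ne f\in\mathcal H^p$, $0<p\le\infty$, vanishes at points $z$ of the open right half-plane, listed with multiplicity, then for $\sigma>0$
$$\log|f(\sigma)|+\sum_z\log\Big|\frac{\sigma+\bar z}{\sigma-z}\Big|\le\frac1\pi\int_{\mathbb R}\frac{\sigma\log|f(i\omega)|}{\sigma^2+\omega^2}\,d\omega .$$
- **(F2)** The product of an $\mathcal H^\infty$ function and a rational function without poles in $\operatorname{Re}s>0$ is bounded there by the essential supremum of its boundary modulus. For (F1) and (F2), see Garnett (1981, Chapter II).
- **(F3)** On bounded open convex sets, the first Dirichlet eigenvalue of the Laplacian is nonincreasing under inclusion and convex under Minkowski combinations (Brascamp and Lieb, 1976). Steiner symmetrization does not increase it (Henrot, 2006, Chapter 2).

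### 2.3 Motivation and problem formulation

**Example 1.** The following abstractions satisfy Assumption 2.2.

(a) Let $\dot{\hat y}=\hat u$ with $\|\hat u(t)\|\le a$. Take $k=\kappa=1$ and $\varphi(\theta)=a\theta$.

(b) Add the rate and jump limit $\|\hat u(t)-\hat u(t')\|\le\delta+\rho|t-t'|$ for all $t,t'\in\mathbb R$, where $\delta,\rho\ge0$ are not both zero. This is the kind of restriction proposed by Huang et al. (2026). Take $k=2$, $\kappa=4$ and
$$\varphi(\theta)=\theta\min\{a,\max\{\delta/2,\rho\theta\}\}.$$
A signal in (A1) has $\|\dot r\|_\infty\le a$, and either $\|\dot r\|_\infty\le\delta/2$ or $\|\ddot r\|_\infty\le\rho$, so it is admissible. For (A2), let $g$ be the centered moving average of $\hat y$ with window $\theta$. Over such a window, $\hat u$ varies by at most $3\varphi(\theta)/\theta$. Hence $\theta^2\|\ddot g\|_\infty\le3\varphi(\theta)$ and $\|h\|_\infty\le3\varphi(\theta)/8$.

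(c) Suppose that all abstract outputs have their derivatives of orders $0,\dots,k$ bounded by $\kappa\alpha$. Suppose also that $\mathcal Y$ contains every smooth signal starting from rest whose derivatives of these orders are bounded by $\alpha$. Take $\varphi(\theta)=\alpha\min\{1,\theta^k\}$. This covers every stable, minimum-phase, square linear abstraction with uniform relative degree $k$ and inputs in a ball.

Now let $\ddot y=u$ follow abstraction (a), and put $L=2a/b$. The input $u(t)=(\hat u(t)-\hat u(t-L))/L$ is bounded by $b$. It makes $y(t)$ the average of $\hat y$ over $[t-L,t]$, so its precision is $a^2/b=\varphi(a/b)$. The input constraint thus acts like a delay of length $a/b$. Our problem is to identify this delay for an arbitrary $\Sigma$, and to show that no interface can avoid it.

## 3. Equivalent delay and inversion gain

By (A1), the abstraction can sustain a sinusoid of frequency $\omega$ and amplitude close to $\varphi(1/|\omega|)$. The first quantity records by how much the concrete system falls short of that amplitude.

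**Definition 3.1.** Put
$$\ell_b(\omega)=\log^+\frac{\varphi(1/|\omega|)\,\|H(i\omega)\|}{2b}.$$
Let $\omega_b$ be the infimum of all $\omega>0$ with $\ell_b(\omega)>0$ and all moduli $|z|$ of zeros with $\operatorname{Re}z\ge0$, where $\inf\emptyset=\infty$. The *equivalent delay* is
$$\tau(b)=\frac1{\omega_b}+\sum_{\operatorname{Re}z>0}\frac{2\operatorname{Re}z}{|z|^2}+\frac1\pi\int_{\mathbb R}\frac{\ell_b(\omega)}{\omega^2}\,d\omega\in[0,\infty], \tag{3.1}$$
where the sum runs over the zeros of $\Sigma$. It is nonincreasing in $b$.

For each $\eta\in(0,1]$, fix a real even Schwartz function $\chi$ with $\|\chi\|_1\le1+\eta/4$ whose Fourier transform equals $1$ near $0$ and vanishes outside $[-\frac12,\frac12]$. A mollified trapezoid with a short plateau is such a transform.

**Definition 3.2.** For $\theta>0$ with $\theta\ge1/\omega_b$, let $J_\theta$ be the Schwartz kernel with Fourier transform $\tilde\chi(i\theta\omega)H(i\omega)$. The *inversion gain* and the *refinement time* are
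$$\Gamma(\theta)=\sup_{\hat y\in\mathcal Y}\|J_\theta*\hat y\|_\infty,\qquad \theta^*(b)=\inf\{\theta>0:\ \tau(b)\le\theta,\ \Gamma(\theta)\le b\}.$$

Neither quantity involves a search over controllers. In Example 1(a) with $m=1$, $\Gamma(\theta)$ is $a$ times the $L_1$ norm of the step response of $J_\theta$.

In the proofs, *normalizing* means changing the units of time, input and output so that $\theta=b=\varphi(\theta)=1$. We then write $\ell$ and $J$ without subscripts.

**Proposition 3.3.** Under Assumption 2.2, there is a constant $c_1$ such that $c_1\varepsilon_o(b)<\varphi(\theta)$ implies $\omega_b\ge1/\theta$ and $\Gamma(\theta)\le(1+\eta/2)b$.

**Proof.** Normalize, and take a refinement with precision $\varepsilon=1/c_1$, where $c_1$ will be large. Let $\zeta:\mathbb R\to[0,1]$ be smooth, zero for $t\le0$ and equal to $1$ for large $t$.

Suppose that the real and imaginary parts of $r(t)=\alpha\zeta(t)e^{i\omega t}v$ lie in $\mathcal Y$ for every unit $v\in\mathbb C^m$. Refining both parts gives a complex input bounded by $\sqrt2$, with error $e=y-r$ bounded by $\sqrt2\varepsilon$. If $s=\sigma+i\omega$ with $\sigma>0$ is not a zero, then
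$$\sigma\tilde u(s)=H(s)\big(\alpha\sigma\tilde\zeta(\sigma)v+\sigma\tilde e(s)\big).$$
Choosing $v$ with $\|H(s)v\|=\|H(s)\|$ yields
$$\|H(s)\|\big(\alpha\sigma\tilde\zeta(\sigma)-\sqrt2\varepsilon\big)\le\sqrt2. \tag{3.2}$$

First let $|s|\le1$, and fix $\zeta=\zeta_0$ equal to $1$ on $[1,\infty)$. By (A1), $\alpha$ can be taken to be a constant, and $\sigma\tilde\zeta_0(\sigma)\ge e^{-1}$. For large $c_1$, (3.2) bounds $H$ on the open right half of the unit disc. Hence its closure contains no zero.

Next let $0<\omega\le1$. Any $\alpha<\varphi(1/\omega)$ is allowed if $\zeta$ rises slowly enough. Let $\sigma\to0$ in (3.2), and use $\varphi(1/\omega)\ge1$. For $\varepsilon\le1/5$ we obtain
$$\varphi(1/\omega)\|H(i\omega)\|\le\frac{\sqrt2}{1-\sqrt2\varepsilon}\le2.$$
This proves $\omega_b\ge1$.

Write $H=H_0/d$, where $H_0$ is a polynomial matrix and the roots of the scalar polynomial $d$ are the zeros of $\Sigma$. Trajectories of polynomial growth satisfy $d(\partial_t)u=H_0(\partial_t)y$ as distributions. Convolving with the Schwartz function whose transform is $\tilde\chi/d$ gives $\chi*u=J*y$. If $M<\infty$ is the norm of $w\mapsto J*w$ on $L_\infty$, it follows that
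$$\Gamma(1)\le\|\chi\|_1+M\varepsilon. \tag{3.3}$$

To bound $M$, let $\|w\|_\infty\le1$. Convolve $w$ with a fixed real Schwartz function whose transform is $1$ on $[-\frac12,\frac12]$, and call the result $g$. Then $J*g=J*w$, and $\|g^{(j)}\|_\infty\lesssim1$ for $j\le k$. So there is a constant $\alpha_0$ with $\alpha_0\zeta_0\,g(\cdot-N)\in\mathcal Y$ for all $N$. Apply (3.3) to this signal at time $t+N$, and let $N\to\infty$. Taking the supremum over $t$ and $w$ gives $\alpha_0M\le2+M\varepsilon$. For large $c_1$ we get $M\le4/\alpha_0$ and $M\varepsilon\le\eta/4$, and (3.3) completes the proof. ∎

The remaining terms of (3.1) are forced by causality.

**Proposition 3.4.** Under Assumption 2.2, there is a constant $c_2\ge c_1$ such that $c_2\varepsilon^*(b)<\varphi(\theta)$ implies $\tau(b)\le\theta$.

**Proof.** It suffices to obtain $\tau(b)\le c\,\theta$ for a constant $c\ge1$. Indeed, that conclusion can be applied at $\theta/c$ after multiplying $c_2$ by $c^k$. Normalize, and take an interface with precision $\varepsilon=1/c_2$. Proposition 3.3 gives $\omega_b\ge1$.

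*Step 1: a trajectory of finite energy.* Fix a smooth nonzero $\phi\ge0$ supported in $(0,1)$, with $\sqrt m\,\|\phi^{(j)}\|_\infty\le1$ for $j\le k$. Let $\xi_0,\dots,\xi_{N-1}$ be independent and uniform on $\{-1,1\}^m$. Apply the interface to $\hat y=\sum_j\phi(\cdot-j)\xi_j\in\mathcal Y$, and put
$$U_j(t)=\mathbb E\big[u(t)\xi_j^{\mathsf T}\big],\qquad E_j(t)=\mathbb E\big[(y(t)-\hat y(t))\xi_j^{\mathsf T}\big].$$
By causality, both vanish for $t<j$. By linearity of $\Sigma$, the columnwise response to $U_j$ is $\phi(\cdot-j)I+E_j$. Bessel's inequality gives, for almost every $t$,
$$\sum_j\big(\|U_j(t)\|_F^2+\varepsilon^{-2}\|E_j(t)\|_F^2\big)\le2.$$
Hence one of the $N$ summands has integral at most $4$ over $[0,2N]$.

Shift that pair left by $j$, restrict it to $[0,N]$, and take a weak $L_2$ limit along a sequence $N\to\infty$. The input-output map of $\Sigma$ is linear and bounded on $L_2$ of each bounded interval. We therefore obtain $U$ and $E$, supported in $[0,\infty)$, such that $\|U\|_2\le2$, $\|E\|_2\le2\varepsilon$, and $Y=\phi I+E$ is the response to $U$.

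*Step 2: the logarithmic integral.* We have $\tilde U,\tilde Y\in\mathcal H^2$ and $\tilde U=H\tilde Y$. Let $\Delta=\det\tilde Y\in\mathcal H^{2/m}$. Since $\|\tilde E(1)\|\le\sqrt2\varepsilon$, a large $c_2$ ensures $|\Delta(1)|\ge(\tilde\phi(1)/2)^m$.

The identity $\Delta H=\tilde U\operatorname{adj}\tilde Y$ shows that $\Delta$ vanishes at the zeros of $\Sigma$ in $\operatorname{Re}s>0$, with at least their multiplicity. Also $e^{\ell}\le\max\{1,\|H\|\}$, because $\ell=0$ for $|\omega|<1$ and $\varphi(1/|\omega|)\le1$ otherwise. Thus, on the imaginary axis,
$$|\Delta|e^{\ell}\le\big(\|\tilde U\|^2+\|\tilde Y\|^2\big)^{m/2}.$$
Now (F1) at $\sigma=1$, the bound $\log x\le x$ and Plancherel's theorem give
$$\sum_{\operatorname{Re}z>0}\log\Big|\frac{1+\bar z}{1-z}\Big|+\frac1\pi\int_{\mathbb R}\frac{\ell(\omega)}{1+\omega^2}\,d\omega\lesssim1.$$
Each summand is at least $2\operatorname{Re}z/|1+z|^2\ge\operatorname{Re}z/(2|z|^2)$, and $1+\omega^2\le2\omega^2$ wherever $\ell>0$. Therefore $\tau(1)\lesssim1$. ∎

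## 4. Hierarchical control with near-optimal precision

The band-limited inverse $J_\theta$ suggests an input, but it depends on the future of $\hat y$. We will replace the unknown part by forecasts. The equivalent delay bounds only the energy of the response to a forecast error, so the forecasts must also prevent these responses from accumulating.

The next lemma provides such forecasts. Its proof follows the symmetrization and eigenvalue-convexity argument of Guo et al. (2026). Dirichlet energy was also used in the simplification by Bandeira (2026), and the cosine test function comes from Smirnov and Vershynin (2026). The recursion on long fibers goes back to Banaszczyk and Szarek (1997).

**Lemma 4.1.** Let $\mathbf a_1,\mathbf a_2,\dots$ lie in the unit ball of $\ell_2$, with each coordinate nonzero in only finitely many of them. There are functions $p_j:[-1,1]^{j-1}\to[-10,10]$, vanishing at the origin, such that every sequence $w_j\in[-1,1]$ satisfies
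$$\Big\|\sum_j\big(w_j-p_j(w_1,\dots,w_{j-1})\big)\mathbf a_j\Big\|_\infty\le9.$$

**Proof.** The requirement for one coordinate and one sequence involves finitely many values of the functions $p_j$. By Tychonoff's theorem, it suffices to treat finitely many coordinates, and hence finitely many vectors. Let these be the $N$ columns of a matrix $\mathbf A$.

For a nonempty bounded open convex $K\subset\mathbb R^j$ and $\lambda\in(0,\infty)^j$, define
$$\mathcal E_\lambda(K)=\inf_{0\ne f\in W_0^{1,2}(K)}\frac{\sum_i\lambda_i\|\partial_if\|_2^2}{\|f\|_2^2}.$$
A diagonal change of variables turns this into the first Dirichlet eigenvalue. So (F3) applies, with symmetrization along coordinate axes. Put $\gamma=\pi^2/162<1/16$. Call $K$ *good* if $K=-K$ and $\mathcal E_\lambda(K)\le\gamma\sum_i\lambda_i$ for all $\lambda$.

*Step 1: the target set is good.* Let
$$S_x=\{r\in\mathbb R^N:\ \|r\|_\infty<9,\ \|x+\mathbf Ar\|_\infty<9\}.$$
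For $r\in S_x$ put
$$f(r,x)=\prod_j\cos\frac{\pi r_j}{18}\ \prod_i\cos\frac{\pi(x+\mathbf Ar)_i}{18},$$
and put $f=0$ elsewhere. Integrate in the variables $(r,x+\mathbf Ar)$. Mixed terms vanish by parity, so
$$\|\partial_{r_j}f\|_2^2=(\pi/18)^2(1+\|\mathbf a_j\|_2^2)\|f\|_2^2\le\gamma\|f\|_2^2.$$
For each $\lambda$, some slice therefore has $\mathcal E_\lambda(S_x)\le\gamma\sum_i\lambda_i$. Since $S_{-x}=-S_x$ and $\frac12(S_x+S_{-x})\subset S_0$, (F3) shows that $K_N:=S_0$ is good.

*Step 2: long fibers.* Let $K\subset\mathbb R^j$ be good, with $j\ge2$. For $z\ge0$, let $K(z)\subset\mathbb R^{j-1}$ consist of the points above which the fiber of $K$ is longer than $2z$. We claim that $K(1)$ is good.

Fiber length is concave on the projection of $K$. Hence $K(z)$ is open, convex and symmetric, and it is nonempty exactly for $z$ in a bounded interval $[0,z^*)$. Fix $\lambda\in(0,\infty)^{j-1}$. By the same concavity and (F3), $\mu(z)=\mathcal E_\lambda(K(z))$ is convex and nondecreasing on $[0,z^*)$. Set
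$$\nu(\beta)=\inf_{0\le z<z^*}\big(\mu(z)-\beta z\big).$$

Every smooth compactly supported $g$ on $\mathbb R$ satisfies
$$8\int g'^2+\int|z|g^2\ge\frac32\int g^2. \tag{4.1}$$
To see this, let $\|g\|_2=1$ and $q=\|g'\|_2$. The probability density $g^2$ is at most $q$, so $\int|z|g^2\ge1/(4q)$. Finally, $8q^2+1/(4q)\ge3/2$.

The Steiner symmetral of $K$ has the section $K(|z|)$ at height $z$. For $\beta>0$, use $\mu(|z|)\ge\nu(\beta)+\beta|z|$ on each section and (4.1) on each fiber. Together with (F3), this gives
$$\nu(\beta)+\tfrac32\beta\le\mathcal E_{(\lambda,8\beta)}(K)\le\gamma\sum_i\lambda_i+8\gamma\beta.$$
With $z_0=\frac32-8\gamma>1$, we conclude that
$$\nu(\beta)\le\gamma\sum_i\lambda_i-\beta z_0,$$
and this extends to $\beta=0$ by continuity. Since $\nu(\beta)\ge-\beta z^*$, letting $\beta\to\infty$ shows that $z^*\ge z_0>1$. Now take for $\beta$ a subgradient of $\mu$ at $1$. Then $\nu(\beta)=\mu(1)-\beta$, so $\mu(1)\le\gamma\sum_i\lambda_i$, as claimed.

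*Step 3: the forecasts.* Put $K_{j-1}=K_j(1)$ for $j=N,\dots,2$. The good interval $K_1$ has length at least $\pi/\sqrt\gamma>2$. Suppose that the errors $r_i=w_i-p_i$ satisfy $(r_1,\dots,r_{j-1})\in K_{j-1}$. Let $-p_j$ be the midpoint of the fiber of $K_j$ above this point, or of $K_1$ when $j=1$. The fiber is longer than $2$, so $(r_1,\dots,r_j)\in K_j$ for every $w_j\in[-1,1]$.

At the end $r\in S_0$, which gives the required bound and $|p_j|\le10$. By symmetry, $p_j$ vanishes at the origin. ∎

**Lemma 4.2.** Let $\Theta\in W^{1,2}(\mathbb R;\mathbb R^{2m\times m})$ vanish for $t\le0$. Let $R\in C^1(\mathbb R)$ satisfy $|R(t)|+|R'(t)|\le(1+|t|)^{-3}$. Consider signals $w$ in $\mathbb R^m$ that vanish for $t<0$ and have $\|w\|_\infty\le1$. There is a causal map $w\mapsto v$, with $v$ bounded and zero for $t<0$, such that
$$\|\Theta*(R*w-v)\|_\infty\lesssim\|\Theta\|_{W^{1,2}}.$$

**Proof.** By treating components separately, we may assume that $w$ is scalar and that $\Theta$ is a single column with $\|\Theta\|_{W^{1,2}}\le1$. Let $h$ range over the Haar system on $[0,1)$, consisting of the constant $1$ and the $\pm1$-valued Haar functions. Let $|h|$ be the length of the support of $h$, so that $\sum_h|h|^2=3$.

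For a function $f$ locally in $W^{1,2}$, let $\iota f$ list the components of all the vectors
$$f(l),\qquad |h|^{-1/2}\int f'(t)h(t-l)\,dt\qquad(l\in\mathbb Z,\ h\text{ nonconstant}).$$
Then
$$\|\iota f\|_2\le2\|f\|_{W^{1,2}},\qquad \|f\|_\infty\le3\sqrt{2m}\,\|\iota f\|_\infty. \tag{4.2}$$
The first bound follows from Bessel's inequality and $\|f(l)\|^2\le\int_l^{l+1}(2\|f\|^2+\|f'\|^2)$. For the second, integrate the Haar expansion of $f'$ on $[l,l+1]$. This writes $f$ as its linear interpolant plus a series of tents, weighted by the listed coefficients. The tents of level $i\ge0$ have disjoint supports and height $2^{-i/2-1}$.

Put $g_0=(R\mathbf 1_{[0,\infty)})*w$, which is causal. For $j\ge1$ put $g_j=(R\mathbf 1_{[-j,1-j)})*w$. The function $g_j$ vanishes for $t\le-j$, and its supremum and Lipschitz constant are at most $3j^{-3}$. Hence
$$g_j=\sum_{l\ge-j}\sum_hc_{jhl}\,h(\cdot-l),\qquad |c_{jhl}|\le3j^{-3}|h|.$$
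The coefficient $c_{jhl}$ is determined by $w$ up to time $l+j+1$.

Fix $j$, $h$ and a residue class of $l$ modulo $j+1$. At time $l$, all earlier coefficients in this class are known. The vectors $\iota\big((\Theta*h)(\cdot-l)\big)$ have norm at most $2|h|$. Each coordinate is nonzero in only finitely many of them, because $\Theta*h$ vanishes for $t\le0$. Lemma 4.1 and (4.2) therefore give forecasts $p_{jhl}$, available at time $l$, with $|p_{jhl}|\le30j^{-3}|h|$ and
$$\Big\|\sum_{l\text{ in the class}}(c_{jhl}-p_{jhl})(\Theta*h)(\cdot-l)\Big\|_\infty\lesssim j^{-3}|h|^2.$$
For $l<0$, the known coefficients are zero, so $p_{jhl}=0$.

Set $v=g_0+\sum_{j,h,l}p_{jhl}h(\cdot-l)$. At each time only one Haar function per level is active, so $v$ is bounded. It is causal and vanishes for $t<0$. Summing the estimates gives the result, since $\sum_j(j+1)j^{-3}\sum_h|h|^2<\infty$. All rearrangements converge absolutely, because the terms with index $j$ vanish before $-j$ and $\int_{-j}^{\infty}\|\Theta(t-t')\|\,dt'\le\sqrt{|t|+j}$. ∎

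We can now construct the interface.

**Proposition 4.3.** Let Assumption 2.2 hold, and let $\theta>0$ satisfy $\tau(b)\le\theta$ and $\Gamma(\theta)\le(1+\eta/2)b$. Then $\varepsilon^*((1+\eta)b)\lesssim\varphi(\theta)$.

**Proof.** Normalize, so that $\tau(1)\le1$ and $\omega_b\ge1$.

*Step 1: a generator of trajectories.* Define
$$T(s)=\prod_{\operatorname{Re}z>0}\frac{1-s/z}{1+s/\bar z}\cdot\exp\Big(-\frac1\pi\int_{\mathbb R}\frac{s\,\ell(\omega)}{s^2+\omega^2}\,d\omega\Big).$$
Since $\ell$ is even, this is a Blaschke product times an outer function. Thus $T\in\mathcal H^\infty$, and $|T(i\omega)|=e^{-\ell(\omega)}$ almost everywhere.

Because $\omega_b\ge1$, the formula also defines a zero-free analytic function on $|s|<1$, with $T(0)=1$. For $|s|\le3/4$, the integrand has modulus at most $2\ell(\omega)/\omega^2$. The logarithmic derivative of each Blaschke factor is $-2\operatorname{Re}z/((z-s)(\bar z+s))$, of modulus at most $32\operatorname{Re}z/|z|^2$. Therefore
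$$|\log T(s)|\le12,\qquad |s|\le3/4. \tag{4.3}$$

The definition of $\ell$ gives
$$\|T(i\omega)H(i\omega)\|\le2/\varphi(1/|\omega|)\le2|1+i\omega|^k.$$
The Blaschke product cancels the poles of $H$ in $\operatorname{Re}s>0$. By (F2), the function
$$\tilde\Theta(s)=\frac{T(s)}{(1+s)^{k+2}}\begin{bmatrix}I\\H(s)\end{bmatrix}$$
satisfies $\|\tilde\Theta(s)\|\le3|1+s|^{-2}$ there. So it is the transform of a real kernel $\Theta$ that vanishes for $t\le0$ and has $\|\Theta\|_{W^{1,2}}\lesssim1$. If $v$ vanishes for $t<0$ and grows at most polynomially, then $[y;u]=\Theta*v$ is a trajectory of $\Sigma$.

*Step 2: the ideal driving signal.* Let $Q$ be the real kernel with Fourier transform $\tilde\chi(i\omega)(1+i\omega)^{k+2}/T(i\omega)$. Then
$$\Theta*Q=[\chi I;\,J]. \tag{4.4}$$
By (4.3) and Cauchy's estimates, each Schwartz seminorm of $Q$ is bounded independently of $\Sigma$.

Fix $\psi_0,\dots,\psi_k\in C_c^\infty(0,1)$ with $\int t^i\psi_j=\mathbf 1_{i=j}$ for $0\le i,j\le k$. Put $Q_+=\sum_j(\int t^jQ)\psi_j$. The moments of $Q-Q_+$ of orders $0,\dots,k$ vanish. Integrating $k+1$ times gives
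$$Q=Q_++R^{(k+1)},$$
where $R$ is a Schwartz function with $|R(t)|+|R'(t)|\lesssim(1+|t|)^{-3}$.

*Step 3: causal smoothing.* Let $F_0\in C_c^\infty(0,1)$ be a probability density concentrated near $0$, and put $F=F_0-\sum_{j=1}^k(\int t^jF_0)\psi_j$. Then $\int F=1$, and the moments of $F$ of orders $1,\dots,k$ vanish. Fix $F_0$ so that $\|F\|_1\le1+\eta/8$.

For $\Lambda\ge1$, let $F_\Lambda(t)=F(t/\Lambda)/\Lambda$ and $r=F_\Lambda*\hat y$. Decompose $\hat y=g+h$ by (A2) at scale $\Lambda$, and recall that $\varphi(\Lambda)\le\Lambda^k$. Taylor's formula and the identity $r^{(k+1)}=F_\Lambda'*g^{(k)}+F_\Lambda^{(k+1)}*h$ give
$$\|r-\hat y\|_\infty\lesssim\Lambda^k,\qquad \|r^{(k+1)}\|_\infty\lesssim1/\Lambda.$$
The kernel $\chi$ has integral $1$ and vanishing higher moments, so also $\|\chi*r-r\|_\infty\lesssim1/\Lambda$. Finally, $\|J*r\|_\infty\le\|F\|_1\Gamma(1)$.

*Step 4: the interface.* Apply Lemma 4.2, after rescaling, to $R$ and $r^{(k+1)}$. Let $v_0$ be the resulting forecast, and set
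$$[y;u]=\Theta*(Q_+*r+v_0).$$
This is a trajectory of $\Sigma$ that depends causally on $\hat y$. Since $|Q|*\|r\|$ decays rapidly as $t\to-\infty$, Fubini's theorem and (4.4) give $\Theta*(Q*r)=[\chi*r;\,J*r]$. Hence
$$\big\|[y;u]-[\chi*r;\,J*r]\big\|_\infty=\big\|\Theta*(v_0-R*r^{(k+1)})\big\|_\infty\lesssim1/\Lambda.$$
Choose a constant $\Lambda$ that makes this at most $\eta/8$. Then
$$\|u\|_\infty\le(1+\eta/8)(1+\eta/2)+\eta/8\le1+\eta,$$
and Step 3 gives $\|y-\hat y\|_\infty\lesssim1$. ∎

**Theorem 4.4.** Let $\Sigma$ be square and invertible, with zero initial state. Let Assumption 2.2 hold, and let $\eta\in(0,1]$. There is $c=c(m,k,\kappa,\eta)$, independent of $n$, $A$, $B$, $C$ and $\varphi$, such that for every $b>0$,
$$\varphi\big(\theta^*((1+\eta)b)\big)\le c\,\varepsilon^*(b),\qquad \varepsilon^*((1+\eta)b)\le c\,\varphi\big(\theta^*(b)\big), \tag{4.5}$$
and
$$c^{-1}\varepsilon^*((1+\eta)b)\ \le\ \varepsilon_o(b)+\varphi(\tau(b))\ \le\ c\,\varepsilon^*(b). \tag{4.6}$$

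**Proof.** If $\varphi(\theta)>c_2\varepsilon^*(b)$, Propositions 3.3 and 3.4 give $\tau(b)\le\theta$ and $\theta^*((1+\eta)b)\le\theta$. Since $\varphi$ is continuous and $\varepsilon_o\le\varepsilon^*$, both lower bounds on $\varepsilon^*(b)$ follow.

For the upper bounds, note from (2.1) that $u=0$ has precision $2^k\kappa\varphi(\infty)$. This settles (4.5) when $\theta^*(b)=\infty$. Otherwise, apply Proposition 4.3 to each $\theta$ in the set defining $\theta^*(b)$, and take the infimum.

For (4.6), let $\varepsilon>c_1\varepsilon_o(b)+\varphi(\tau(b))$. If $\varepsilon\ge\varphi(\infty)$, use $u=0$. Otherwise choose $\theta$ with $\varphi(\theta)=\varepsilon$. Then $\theta>\tau(b)$, and Proposition 3.3 gives $\Gamma(\theta)\le(1+\eta/2)b$. Proposition 4.3 yields $\varepsilon^*((1+\eta)b)\lesssim\varepsilon$. ∎

For systems without zeros that follow a speed-limited integrator, the inversion gain can be replaced by a static condition.

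**Corollary 4.5.** Consider Example 1(a), and let $H(s)=sP(s)$ for a polynomial matrix $P$.

(i) If $a\|P(0)\|\le b$, then $\varepsilon^*((1+\eta)b)\lesssim a\tau(b)\lesssim\varepsilon^*(b)$.

(ii) Let $m=1$ and $\varepsilon>0$. If some input bounded by $b$ achieves $|y(t)-at|\le\varepsilon$ for all $t\ge0$, then $\varepsilon^*((1+\eta)b)\lesssim\varepsilon$.

**Proof.** (i) The second inequality is part of (4.6). For the first, normalize at any $\theta>\tau(b)$. The function $\Psi=\log^+(\|P\|/2)$ is subharmonic, grows logarithmically, and equals $\ell$ on the imaginary axis. In both half-planes it is therefore at most the Poisson integral of $\ell$. Integrating that bound gives, for $|\sigma|\le2$,
$$\int_{-2}^2\Psi(\sigma+i\omega)\,d\omega\lesssim\int_{\mathbb R}\frac{\ell(\omega)}{\omega^2}\,d\omega\lesssim1.$$
By the mean value inequality, $\|P\|\lesssim1$ on the unit disc.

For $\Lambda\ge1$, rescaling and Cauchy's estimates show that $(P(i\omega)-P(0))\tilde\chi(i\Lambda\omega)$ is the transform of a kernel of $L_1$ norm $\lesssim1/\Lambda$. Since $\|P(0)\|\le1$, we get $\Gamma(\Lambda)\le1+\eta/2$ for a large constant $\Lambda$. Apply Proposition 4.3 at this scale, and let $\theta$ decrease to $\tau(b)$.

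(ii) Normalize at $\theta=4\varepsilon/a$, so that the tracking error $e$ is bounded by $1/4$. Then $s\tilde u=P(s)(1+s^2\tilde e)$, and letting $s\downarrow0$ gives $|P(0)|\le1$. On $\operatorname{Re}s\ge1$, the function $f=(1+s^2\tilde e)/(1+s)^2$ satisfies $|f|\max\{1,|P|\}\le1$ and $|f(2)|\ge1/18$. By (F1) in that half-plane,
$$\int_{\mathbb R}\frac{\log^+|P(1+i\omega)|}{1+\omega^2}\,d\omega\lesssim1.$$
Poisson majorization in $\operatorname{Re}s<1$ now gives $\int\ell(\omega)(1+\omega^2)^{-1}d\omega\lesssim1$, and $|P|\lesssim1$ on $|s|\le1/2$. As $|P(0)|\le1$, we have $|P|\le2$ on a disc of constant radius. Hence $1/\omega_b\lesssim1$ and $\tau(1)\lesssim1$, and part (i) applies. ∎

**Remark 4.6.** The triples $(x,\hat x,\hat u)$ visited under an interface of precision $\varepsilon$ form an $\varepsilon$-gAAS relation with initial states at rest. The gAAS definition requires only that *some* abstract input can be followed. Corollary 4.5(ii) shows that, for the systems it covers, one full-speed ramp from rest already certifies that *all* admissible inputs can be followed causally, up to the margin and the constant.

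## 5. Case study

In this section $m=\eta=1$, and all constants are absolute.

### 5.1 Integrator chains with magnitude, rate and jump limits

Let $y^{(n)}=u$ with $n\ge3$, and take the abstraction of Example 1(b). Let $\theta_0$ be the unique positive solution of $\varphi(\theta_0)=2b\theta_0^n$. We show that, uniformly in $n,a,\delta,\rho$ and $b$,
$$\varepsilon^*(b)\asymp\varphi(n\theta_0). \tag{5.1}$$

Here $\omega_b=1/\theta_0$. For $\omega\ge\omega_b$, the value $\ell_b(\omega)$ lies between $(n-2)\log(\omega\theta_0)$ and $(n-1)\log(\omega\theta_0)$. Thus $\tau(b)\asymp n\theta_0$.

Bernstein's inequality gives $\|\chi^{(j)}\|_1\le\|\chi\|_1\le5/4$ for all $j$. By (A2), for $\theta\ge\theta_0$,
$$\Gamma(\theta)\le5\varphi(\theta)/\theta^n\le10\,b\,\theta_0/\theta.$$
Therefore $\theta^*(b)\asymp n\theta_0$. Doubling or halving $b$ changes $\theta_0$ by a factor of at most $2$, so (4.5) gives (5.1). With a speed limit alone ($\delta=2a$), the formula reads
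$$\varepsilon^*(b)\asymp n\,a\,(a/b)^{1/(n-1)}.$$

### 5.2 Comparison with linear interfaces

Take Example 1(a) with $a=1$. Call an interface *linear time-invariant* if $u=\mathcal K*\hat u$ for a locally finite measure $\mathcal K$ on $[0,\infty)$. Started from rest, the interfaces of Girard and Pappas (2009) and Huang et al. (2026) have this form.

For an integer $q\ge1$ and $N=2^q$, let
$$G(s)=\frac1{s(2+W(s))},\qquad W(s)=\Big(\frac s{1+s}\Big)^q\Big(\frac{1-s}{1+s}\Big)^N.$$
This system has order $n=N+q+1$. It is an integrator in series with a stable minimum-phase system whose gain lies in $[1/3,1]$.

**Proposition 5.1.** For large $q$ we have $\varepsilon^*(6)\lesssim1$, whereas every linear time-invariant interface with bound $6$ has precision $\varepsilon\gtrsim\log n$.

**Proof.** We have $\tau(3)=0$. For $|\omega|\le\frac12$,
$$|W(i\omega)|+|W'(i\omega)|\lesssim N5^{-q/2}\to0.$$
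The $L_1$ norm of a kernel is bounded by a constant times the $W^{1,2}$ norm of its transform. So $\Gamma(1)\le2\|\chi\|_1+o(1)\le3$ for large $q$, and (4.5) gives the first claim.

Consider a linear time-invariant interface of precision $\varepsilon$. We may assume $\varepsilon\ge1$. Since $\hat u$ ranges over the unit ball of $L_\infty(0,\infty)$, the measure $\mathcal K$ has total variation at most $6$, and $\hat y-y=E*\hat u$ with $\|E\|_1\le\varepsilon$.

Put $V=(1-s\tilde E)/(1+s)$. Then $WV=\tilde{\mathcal K}/(1+s)-2V$. Both $V$ and $WV$ are thus transforms of functions with $L_1$ norm $\lesssim\varepsilon$. Writing $|V|^2=(WV)\overline V/W$, we obtain
$$\int_2^3|V(i\omega)|^2d\omega\lesssim\varepsilon^2\sup_t\Big|\int_2^3\frac{e^{-i\omega t}}{W(i\omega)}\,d\omega\Big|.$$

Van der Corput's lemma (Stein, 1993, Chapter VIII) states that $|\int_I ge^{i\Phi}|\lesssim\lambda^{-1/2}\max_I|g|$ when $g$ is smooth and monotone and $|\Phi''|\ge\lambda$ on the interval $I$. Here
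$$g=(1+\omega^{-2})^{q/2}\le(5/4)^{q/2},\qquad \Phi=(2N+q)\arctan\omega-\omega t,\qquad |\Phi''|\gtrsim N.$$
Hence
$$\int_2^3|V(i\omega)|^2d\omega\lesssim\varepsilon^2(5/8)^{q/2}. \tag{5.2}$$

On the other hand, $f=(1-s\tilde E)/(2+2\varepsilon s)$ has modulus at most $1$ in the right half-plane, and at most $|V|$ on the imaginary axis. At $\sigma=1/(2\varepsilon)$ we have $|f(\sigma)|\ge1/6$, and the Poisson kernel at $\sigma$ is $\gtrsim1/\varepsilon$ on $[2,3]$. By (F1) and Jensen's inequality, for a constant $c$,
$$\log\int_2^3|V(i\omega)|^2d\omega\ge2\int_2^3\log|f(i\omega)|\,d\omega\ge-c\,\varepsilon.$$
Comparison with (5.2) gives $\varepsilon\gtrsim q\asymp\log n$. ∎

## 6. Conclusion

For square invertible linear systems starting at rest, and abstractions satisfying Assumption 2.2, the equivalent delay and the inversion gain determine the optimal precision of control refinement under an input bound. The characterization holds up to an arbitrarily small input margin and a factor independent of the concrete dynamics. Linear time-invariant interfaces do not attain it in general.

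The constants have not been optimized, and the proof of Lemma 4.1 does not provide an efficient implementation of the interface. Finding one, and treating disturbances and systems with more inputs than outputs, are left open.
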